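# Deflating Kemeny's Constant: Sharp Bounds for Root Sets in Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's algorithm samples a spanning forest with root set $S$ in $T(S)=\mathrm{Tr}\big((I-P_{-S})^{-1}\big)$ expected steps, where $P$ is the transition matrix of the graph. For one root drawn from the stationary distribution, this cost averages twice Kemeny's constant. We extend that relation to any number of roots. Write Kemeny's constant as the sum of the eigenvalues of the symmetrized fundamental matrix, and let $K_k$ be what remains after the $k-1$ largest are deleted. For every strongly connected weighted digraph with $n$ nodes and every $1\le k<n$, we prove
$$K_k\le \min_{|S|=k}T(S)\le 2K_k .$$
The factor $2$ is attained for all $n$ and $k$. The analogous bound holds for Laplacians of connected undirected graphs. It also holds for the trace error of Nyström approximation when the inverse matrix is symmetric, positive definite and diagonally dominant, where it replaces the general factor $k+1$. Finally, we give a randomized algorithm that finds exactly $k$ roots with $T(S)\le(2+\epsilon)K_k$. It succeeds with probability $1-\delta$ and uses $O(k\epsilon^{-2}\log(1/\delta))$ exact linear solves and polynomially many further operations.

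## 1 Introduction

Many quantities in network analysis are defined by a random walk that stops on reaching designated nodes. The simplest is the hitting time $H_{ij}$, the expected number of steps from node $i$ to node $j$. Averaging it over a target drawn from the stationary distribution $\pi$ gives Kemeny's constant $K$, a standard measure of connectivity.

Xia and Zhang [1] tie this constant to spanning tree sampling on digraphs. They show that
$$\mathrm{Tr}\big((I-P_{-s})^{-1}\big)=K+H_s, \tag{1}$$
where $H_s=\sum_i\pi_iH_{is}$. The left side is the expected running time of Wilson's algorithm [2, 3] with root $s$. Their estimator TreeMC rests on (1), and they observe that its cost depends on the choice of root. Since $\sum_s\pi_sH_s=K$, the best single root costs between $K$ and $2K$.

One root cannot remove the slow modes caused by several weakly linked communities. With a set $S$ of roots, the cost becomes $T(S)=\mathrm{Tr}\big((I-P_{-S})^{-1}\big)$. This raises two questions: how much can $k$ roots save, and where should they go? For undirected Laplacians, the same minimization is known as leader selection [4, 5], group current-flow closeness maximization [6], and Laplacian reduction [7]. It is NP-hard [6].

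Placing $k$ roots is a perturbation of rank about $k$, so one can hope at best to remove the $k$ slowest modes. Nodes are a very restricted kind of perturbation, however. For general positive definite matrices, the best $k$ coordinates can be worse than the best $k$ directions by a factor approaching $k+1$ [8]. Digraphs add the difficulty that $P$ need not be diagonalizable.

We show that for random walks the loss is at most $2$, whatever $k$ is and however the walk mixes. The roots are drawn from a determinantal distribution. We split the spectral lower bound into one term for each set of $k+1$ nodes, and we bound that term using the walk observed only on those nodes. Each term pays for all $k+1$ ways of selecting $k$ roots from its set, which removes the factor $k+1$.

Our contributions, for strongly connected digraphs and $1\le k<n$, are as follows.

- **A sharp spectral bound.** The best $k$ roots cost between $K_k$ and $2K_k$, where $K_k$ is a deflated Kemeny constant with $K_1=K$ (Theorem 3.7). The result extends to a class of diagonally dominant matrices. We also give two-sided bounds in terms of the complex eigenvalues of $P$, with $k$ doubled in the lower bound (Theorem 3.9).
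- **One ordering for all budgets.** There exists a random ordering of the nodes in which every prefix meets the factor $2$ in expectation. A corresponding bound holds for every concave nondecreasing spectral objective (Theorem 3.11).
- **An algorithm.** Given exact linear solves, we find exactly $k$ roots within a factor $2+\epsilon$ of optimal (Theorem 4.3). A multi-root form of (1) recovers $K$ from $T(S)$ (Theorem 3.12).

## 2 Preliminaries

### 2.1 Notations

Matrices are real unless stated otherwise. For $S\subseteq V=\{1,\dots,n\}$, the matrix $M_{-S}$ is $M$ with the rows and columns in $S$ removed, and $M_{-S}^{-1}$ is its inverse. We write $M_{S,S'}$ for a block and $\Phi_S$ for the rows of $\Phi$ indexed by $S$. The Moore–Penrose inverse is $M^\dagger$, the nuclear norm is $\|\cdot\|_*$, and $\mathrm{sym}(X)=(X+X^\top)/2$.

**Table 1: Main symbols.**

| Symbol | Meaning |
|---|---|
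| $P,\ \pi,\ F$ | Transition matrix, stationary distribution, fundamental matrix |
| $M,\ Q$ | Scaled Laplacian and $\mathrm{sym}(M^\dagger)$ |
| $\nu_i$ | Eigenvalues of $Q$, indexed as in Section 2.3 |
| $K_k$ | Deflated Kemeny constant $\sum_{i>k}\nu_i$ |
| $g(v,S)$ | Diagonal entry of $M_{-S}^{-1}$ at node $v$ |
| $T(S),\ T_k^*$ | $\mathrm{Tr}(M_{-S}^{-1})$ and its minimum over sets of size $k$ |

### 2.2 Graph and Random Walk

All digraphs are strongly connected, have $n\ge2$ nodes, and may carry positive edge weights. Thus $P$ is an arbitrary irreducible stochastic matrix, possibly periodic. Its fundamental matrix is
$$F=(I-P+\mathbf 1\pi^\top)^{-1}-\mathbf 1\pi^\top .$$
It satisfies $F\mathbf 1=0$, $\pi^\top F=0$, and $(I-P)F=I-\mathbf 1\pi^\top$.

With $\Pi=\mathrm{diag}(\pi)$, the scaled Laplacian is
$$M=\Pi^{1/2}(I-P)\Pi^{-1/2}.$$
The unit vector $\sqrt\pi$ spans the kernels of both $M$ and $M^\top$, and $M^\dagger=\Pi^{1/2}F\Pi^{-1/2}$.

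### 2.3 Kemeny's Constant and Root Sets

We take $H_{ii}=0$. If $\lambda_2,\dots,\lambda_n$ are the eigenvalues of $P$ other than $1$, then
$$K=\mathrm{Tr}(F)=\sum_{i\ge2}\frac1{1-\lambda_i}.$$

Let $Q=\mathrm{sym}(M^\dagger)$, the matrix whose quadratic form gives commute times on digraphs [9, 10]. Let $\nu_2\ge\dots\ge\nu_n$ be its eigenvalues on the orthogonal complement of $\sqrt\pi$. We assign the value $\nu_1=\infty$ to the direction $\sqrt\pi$. The **deflated Kemeny constant** is
$$K_k=\sum_{i>k}\nu_i .$$
Then $K_1=\mathrm{Tr}(Q)=K$. For a reversible walk, the finite $\nu_i$ are the numbers $1/(1-\lambda_i)$.

For a nonempty set $S\subsetneq V$, define
$$g(v,S)=(M_{-S}^{-1})_{vv},\qquad T(S)=\sum_{v\notin S}g(v,S),\qquad T_k^*=\min_{|S|=k}T(S).$$
The matrices $M_{-S}$ and $I-P_{-S}$ are diagonally similar. Hence $g(v,S)$ is the expected number of visits to $v$ by a walk that starts at $v$ and stops on $S$. The sum $T(S)$ is the expected number of steps of Wilson's algorithm with root set $S$ [2, 3].

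### 2.4 Existing Methods

#### 2.4.1 Methods based on supermodularity

For undirected Laplacians, $T$ is decreasing and supermodular. Greedy selection therefore achieves a constant fraction of the best possible *decrease* from a one-root solution [5, 6]. This does not give a constant bound on $T(S)/T_k^*$, since the one-root cost can be arbitrarily larger than $T_k^*$. Fornace and Lindsey [7] obtain small relative error by letting the greedy method select more nodes than the set it is compared with.

#### 2.4.2 Methods based on volume sampling

For symmetric positive definite $M$, the quantity $T(S)$ is the trace error of the Nyström approximation of $M^{-1}$ from the columns in $S$. Volume sampling gives an expected error of at most $k+1$ times the best rank-$k$ error, and this factor is optimal for general matrices [8]. Sampling $r\ge k$ columns improves it to $(r+1)/(r+1-k)$ [11]. A constant factor from that bound thus requires a constant fraction of extra columns.

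## 3 Theoretical Results

### 3.1 A Local Inequality for the Fundamental Matrix

The proofs use one structural property. Call a square matrix $M$ **dominant** if its diagonal is positive and some positive vector $u$ satisfies
$$\sum_{j\ne i}|M_{ij}|u_j\le M_{ii}u_i
\quad\text{and}\quad
\sum_{j\ne i}|M_{ji}|u_j\le M_{ii}u_i
\qquad\text{for all } i. \tag{2}$$
Call it **admissible** if it is dominant and its kernel is either trivial or spanned by a vector with no zero entry.

The scaled Laplacian of a digraph is admissible, with $u=\sqrt\pi$. So are the Laplacian of a connected undirected graph and every symmetric positive definite diagonally dominant matrix, with $u=\mathbf 1$.

The first lemma is a form of the classical fact that $I-J$ has an inverse with symmetric part at least $I/2$ when $J$ is a strict contraction.

**Lemma 3.1.** *If $N$ is dominant, then every vector $y$ satisfies*
$$y^\top Ny\ge\frac12\sum_i\frac{(Ny)_i^2}{N_{ii}} .$$

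*Proof.* Write $N=D-B$, where $D$ is the diagonal of $N$. Expanding the squares gives
$$2y^\top Ny-\sum_i\frac{(Ny)_i^2}{N_{ii}}=\sum_iN_{ii}y_i^2-\sum_i\frac{(By)_i^2}{N_{ii}} .$$
By Cauchy–Schwarz and the first condition in (2),
$$(By)_i^2\le\Big(\sum_j|B_{ij}|u_j\Big)\Big(\sum_j|B_{ij}|\frac{y_j^2}{u_j}\Big)\le N_{ii}u_i\sum_j|B_{ij}|\frac{y_j^2}{u_j}.$$
Divide by $N_{ii}$, sum over $i$, and use the second condition in (2). This yields $\sum_i(By)_i^2/N_{ii}\le\sum_jN_{jj}y_j^2$. ∎

The next lemma collects standard facts, proved in Appendix A.1.

**Lemma 3.2.** *Let $M$ be admissible and let $Q=\mathrm{sym}(M^\dagger)$.*

*(a) We have $\ker M=\ker M^\top$. The matrix $Q$ vanishes on $\ker M$ and is positive definite on its orthogonal complement.*

*(b) For $\emptyset\ne S\subsetneq V$, the matrix $M_{-S}$ is dominant and nonsingular, and $\mathrm{sym}(M_{-S}^{-1})$ is positive definite.*

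*(c) Let $C\subseteq V$ have at least two nodes, and let $\bar C=V\setminus C$. The Schur complement*
$$N=M_{C,C}-M_{C,\bar C}M_{-C}^{-1}M_{\bar C,C}$$
*is dominant, and $N_{cc}=1/g(c,C\setminus\{c\})$ for $c\in C$. Here $N=M$ if $C=V$.*

The notation of Section 2.3 now applies to every admissible $M$. If $M$ is nonsingular, $\nu_1\ge\dots\ge\nu_n$ are all the eigenvalues of $Q$. If $M$ is singular, $\nu_1=\infty$ is assigned to its kernel.

For a digraph, the Schur complement in (c) describes the walk observed only on $C$. Applying Lemma 3.1 to it gives the inequality we need.

**Lemma 3.3.** *Let $M$ be admissible and $|C|\ge2$. If $z$ is supported on $C$ and orthogonal to $\ker M$, then*
$$z^\top Qz\ge\frac12\sum_{c\in C}z_c^2\;g(c,C\setminus\{c\}).$$

*Proof.* Let $y=M^\dagger z$. By Lemma 3.2(a), $My=z$. Since $z$ vanishes outside $C$, eliminating the coordinates of $y$ outside $C$ gives $Ny_C=z_C$. Therefore
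$$z^\top Qz=z^\top y=y_C^\top Ny_C\ge\frac12\sum_{c\in C}\frac{z_c^2}{N_{cc}} .$$
Lemma 3.2(c) identifies the denominators. ∎

### 3.2 Sharp Bounds for Root Sets

Let $\Phi\in\mathbb R^{n\times k}$ have orthonormal columns, where $1\le k<n$. By the Cauchy–Binet formula, the numbers $\det(\Phi_S)^2$ with $|S|=k$ sum to one. They define the projection determinantal distribution $\mathcal D(\Phi)$ [12, 13].

The following identity is the Cauchy–Binet calculation that also underlies volume sampling.

**Lemma 3.4.** *For each set $C$ of $k+1$ nodes there is a vector $z^C$, supported on $C$ and orthogonal to the columns of $\Phi$, such that*
$$(z^C_c)^2=\det(\Phi_{C\setminus\{c\}})^2\quad(c\in C),
\qquad
\sum_{|C|=k+1}z^C(z^C)^\top=I-\Phi\Phi^\top .$$

*Proof.* Define $z^C$ by $\langle z^C,x\rangle=\det\big([x\ \ \Phi]_C\big)$ for $x\in\mathbb R^n$. Expansion along the first column gives its support and its entries. The determinant vanishes when $x$ is a column of $\Phi$. Finally, Cauchy–Binet gives
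$$\sum_C\langle z^C,x\rangle^2=\det\begin{pmatrix}x^\top x&x^\top\Phi\\ \Phi^\top x&I\end{pmatrix}=x^\top(I-\Phi\Phi^\top)x .$$
Two symmetric matrices with the same quadratic form are equal. ∎

We can now convert any subspace into a set of roots.

**Theorem 3.5.** *Let $M$ be admissible and $1\le k<n$. Let $\Phi\in\mathbb R^{n\times k}$ have orthonormal columns whose span contains $\ker M$. Then*
$$\mathbb E_{S\sim\mathcal D(\Phi)}\,T(S)\le2\,\mathrm{Tr}\big((I-\Phi\Phi^\top)Q\big).$$

*Proof.* Each $z^C$ is orthogonal to $\ker M$. Lemmas 3.4 and 3.3 give
$$\begin{aligned}
2\,\mathrm{Tr}\big((I-\Phi\Phi^\top)Q\big)
&=2\sum_{|C|=k+1}(z^C)^\top Qz^C\\
&\ge\sum_{|C|=k+1}\ \sum_{c\in C}\det(\Phi_{C\setminus\{c\}})^2\,g(c,C\setminus\{c\})\\
&=\sum_{|S|=k}\det(\Phi_S)^2\sum_{v\notin S}g(v,S).
\end{aligned}$$
The last step reindexes the pair $(C,c)$ as $(S,v)=(C\setminus\{c\},c)$. The final expression is $\mathbb E\,T(S)$. ∎

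The lower bound is an interlacing statement that does not require symmetry. For $|S|=k$, let $\theta_1(S)\ge\dots\ge\theta_{n-k}(S)$ be the eigenvalues of $\mathrm{sym}(M_{-S}^{-1})$.

**Lemma 3.6.** *Let $M$ be admissible and $|S|=k$, with $1\le k<n$. Then $\theta_i(S)\ge\nu_{k+i}$ for $1\le i\le n-k$. In particular, $T(S)\ge K_k$.*

*Proof.* Let $G$ be $M_{-S}^{-1}$ padded with zeros to size $n\times n$, and let
$$\mathcal X=\{My: y_S=0\}.$$
By Lemma 3.2, this space has dimension $n-k$ and is orthogonal to $\ker M$.

Take $x=My$ with $y_S=0$. Then $Gx=y$, while $M^\dagger x-y\in\ker M$. Hence $x^\top Gx=x^\top y=x^\top Qx$. Thus $\mathrm{sym}(G)$ and $Q$ have the same compression to $\mathcal X$.

Let $\gamma_1\ge\dots\ge\gamma_{n-k}$ be the eigenvalues of this compression. Cauchy interlacing for $\mathrm{sym}(G)$ gives $\gamma_i\le\theta_i(S)$. Cauchy interlacing for $Q$ on $(\ker M)^\perp$ gives $\gamma_i\ge\nu_{k+i}$. Summing over $i$ proves the last claim. ∎

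Fix an orthonormal eigenbasis of $Q$ ordered as $\nu_1,\dots,\nu_n$, and let $\Phi_k$ consist of its first $k$ vectors. For a digraph, the first column is $\sqrt\pi$.

**Theorem 3.7.** *For every strongly connected digraph, and more generally every admissible matrix, and for every $1\le k<n$,*
$$K_k\le T_k^*\le\mathbb E_{S\sim\mathcal D(\Phi_k)}\,T(S)\le2K_k .$$
*For all such $n$ and $k$, the directed $n$-cycle satisfies $T_k^*=2K_k$.*

*Proof.* The first inequality is Lemma 3.6. The last is Theorem 3.5, because $\mathrm{Tr}\big((I-\Phi_k\Phi_k^\top)Q\big)=K_k$.

On the directed cycle, a walk reaches $S$ before it can return to its start, so $T(S)=n-k$. The matrix $P$ is orthogonal, and $\mathrm{Re}\frac1{1-\lambda}=\frac12$ whenever $|\lambda|=1$ and $\lambda\neq1$. Hence $\nu_2=\dots=\nu_n=\frac12$ and $K_k=(n-k)/2$. ∎

For a digraph and $k=1$, the distribution $\mathcal D(\Phi_1)$ is $\pi$. The theorem then reduces to the bound obtained by averaging (1).

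**Corollary 3.8.** *Let $1\le k<n$.*

*(a) If $L$ is the Laplacian of a connected undirected weighted graph, with eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n$, then*
$$\sum_{i>k}\frac1{\mu_i}\le\min_{|S|=k}\mathrm{Tr}(L_{-S}^{-1})\le2\sum_{i>k}\frac1{\mu_i}.$$

*(b) Let $G$ be symmetric positive definite with diagonally dominant inverse, and let $[G]_k$ be a best rank-$k$ approximation. Some set $S$ of exactly $k$ columns satisfies*
$$\big\|G-G_{V,S}G_{S,S}^{-1}G_{S,V}\big\|_*\le2\,\big\|G-[G]_k\big\|_* .$$

*(c) Every strongly connected digraph has a set of $k$ nodes that is reached from every start in at most $2K_k$ expected steps.*

*Proof.* For (a), take $M=L$. For (b), take $M=G^{-1}$. By block inversion, the matrix on the left is $M_{-S}^{-1}$ padded with zeros, so its nuclear norm is $T(S)$. For (c), the expected number of visits to $v$ before absorption is at most $g(v,S)$ from any start. Sum this over $v\notin S$. ∎

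### 3.3 Bounds from the Eigenvalues of the Transition Matrix

For a nonreversible walk, $K_k$ need not be a function of the eigenvalues of $P$. Those eigenvalues nevertheless control $T_k^*$. Arrange the numbers $\mathrm{Re}\frac1{1-\lambda_i}$, $i\ge2$, as $\xi_2\ge\dots\ge\xi_n$, and put
$$\Lambda_k=\sum_{i>k}\xi_i ,$$
with $\Lambda_k=0$ for $k\ge n$. This is the eigenvalue formula for $K$ with the $k-1$ terms of largest real part deleted.

**Theorem 3.9.** *For every strongly connected digraph and $1\le k<n$,*
$$\tfrac12\Lambda_{2k}\le T_k^*\le2\Lambda_k .$$
*If $M$ is normal, in particular if the walk is reversible, then $\Lambda_k=K_k\le T_k^*$.*

The proof is in Appendix A.2. It makes no assumption on the eigenvectors of $P$.

### 3.4 Nested Roots and Other Objectives

The sets in Theorem 3.7 can be chosen consistently as $k$ grows. We use the following theorem of Lyons, stated in coupling form by means of Strassen's theorem.

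**Lemma 3.10** ([12, Theorem 6.2]). *Let $\Phi$ and $\Phi'$ have orthonormal columns, with the span of $\Phi$ contained in that of $\Phi'$. There is a coupling of $S\sim\mathcal D(\Phi)$ and $S'\sim\mathcal D(\Phi')$ in which $S\subseteq S'$.*

**Theorem 3.11.** *Let $M$ be admissible. There is a random ordering of $V$ whose prefix $S_k$ has law $\mathcal D(\Phi_k)$ for every $1\le k<n$. For each such $k$ and each concave nondecreasing $\varphi:(0,\infty)\to\mathbb R$,*
$$\sum_{i>k}\varphi(\nu_i)\le\min_{|S|=k}\sum_i\varphi\big(\theta_i(S)\big)\le\mathbb E\sum_i\varphi\big(\theta_i(S_k)\big)\le\sum_{i>k}\varphi(2\nu_i).$$

The proof is in Appendix A.3. Taking $\varphi(x)=x^p$ with $0<p\le1$ shows that the same distribution is within a factor $2^p$ of optimal for each of these objectives. Section 5 shows that the spectral bound fails for $p>1$, even with a larger constant. The ordering is an existence result. Each individual law $\mathcal D(\Phi_k)$ can be sampled as in Section 4.1.

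### 3.5 Multi-Root Formula for Kemeny's Constant

The next identity lets us compare root sets without computing $K$. It also recovers $K$ from $T(S)$.

**Theorem 3.12.** *For a strongly connected digraph and $\emptyset\ne S\subsetneq V$, the matrix*
$$B=\begin{pmatrix}F_{S,S}&\mathbf 1\\ \pi_S^\top&0\end{pmatrix}$$
*is nonsingular, and $K=T(S)+c(S)$, where*
$$c(S)=\mathrm{Tr}\left(B^{-1}\begin{pmatrix}(F^2)_{S,S}&0\\0&1\end{pmatrix}\right).$$

*Proof.* Let $E$ consist of the columns of $I$ indexed by $S$. Suppose $B\binom{\alpha}{\beta}=0$, and put $y=FE\alpha+\beta\mathbf 1$. Then $y_S=0$, and $(I-P)y=E\alpha$ vanishes outside $S$. Since $I-P_{-S}$ is nonsingular, $y=0$. It follows that $\alpha=0$ and $\beta=0$.

Now, given any vector $b$, set
$$\binom{\alpha}{\beta}=B^{-1}\binom{F_{S,V}\,b}{\pi^\top b},\qquad y=F(b-E\alpha)-\beta\mathbf 1 .$$
The first block equation gives $y_S=0$. The second gives $\pi^\top(b-E\alpha)=0$, so $(I-P)y=b-E\alpha$, which equals $b$ outside $S$. Thus $(I-P_{-S})^{-1}$, padded with zeros, equals
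$$F-\begin{pmatrix}F_{V,S}&\mathbf 1\end{pmatrix}B^{-1}\binom{F_{S,V}}{\pi^\top}.$$
Take traces and use $F\mathbf 1=0$, $\pi^\top F=0$, and $\pi^\top\mathbf 1=1$. ∎

For $S=\{s\}$ we obtain $c(S)=-F_{ss}/\pi_s=-H_s$, which is identity (1).

## 4 Algorithm Design

We work in exact arithmetic. A **solve** is the computation of $\pi$, or of a product of $F$ or $F^\top$ with a vector. Each amounts to one linear system in $I-P$ or its transpose. A product with $Q$ takes two solves. As usual, we count a singular value decomposition of an $n\times\ell$ matrix as $O(n\ell^2)$ operations.

### 4.1 Sampling Roots from a Subspace

The standard sampler for $\mathcal D(\Phi)$ [13] repeats the following step $k$ times. It selects a row with probability proportional to its squared norm, and then projects all rows onto the orthogonal complement of that row.

**Lemma 4.1.** *The selected indices have law $\mathcal D(\Phi)$, and sampling takes $O(nk^2)$ operations.*

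*Proof.* Before step $j$, the rows have been projected onto a subspace of dimension $k-j+1$. Since $\Phi^\top\Phi=I$, their squared norms sum to $k-j+1$. By Gram–Schmidt, the squared norms of the selected rows multiply to $\det(\Phi_S)^2$. Each ordering of $S$ therefore has probability $\det(\Phi_S)^2/k!$. Each step costs $O(nk)$. ∎

### 4.2 Algorithm Based on a Sketched Subspace

Theorem 3.5 applies to any subspace containing the kernel, so exact eigenvectors are unnecessary. We obtain a suitable subspace from the following result of Tropp, Yurtsever, Udell and Cevher.

**Lemma 4.2** ([14, Theorem 4.1]). *Let $Q\in\mathbb R^{n\times n}$ be positive semidefinite, let $r\ge1$ and $r+2\le\ell\le n$, and let $\Omega\in\mathbb R^{n\times\ell}$ be standard Gaussian. Put $Y=Q\Omega$ and $\hat Q=Y(\Omega^\top Y)^\dagger Y^\top$. Then*
$$\mathbb E\,\big\|Q-[\hat Q]_r\big\|_*\le\Big(1+\frac r{\ell-r-1}\Big)\big\|Q-[Q]_r\big\|_* .$$

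> **Algorithm 1: SpectralRoots**
>
> **Input:** a strongly connected digraph, $1\le k<n$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$.
> **Output:** a set of exactly $k$ roots.
>
> 1. Compute $\pi$. Set $\ell=k+\lceil4k/\epsilon\rceil$ and $R=\lceil4\epsilon^{-1}\ln(1/\delta)\rceil$.
> 2. For $j=1,\dots,R$, independently:
>    - Draw a standard Gaussian $\Omega\in\mathbb R^{n\times\ell}$. If $\ell\ge n$, take $\Omega=I$ instead.
>    - Compute $Y=Q\Omega$ and the top $k-1$ eigenvectors of $\hat Q=Y(\Omega^\top Y)^\dagger Y^\top$.
>    - Let $\Phi$ consist of $\sqrt\pi$ and these eigenvectors.
>    - Sample $S^{(j)}\sim\mathcal D(\Phi)$ and compute $c(S^{(j)})$.
> 3. Return a sampled set with the largest value of $c$.

**Theorem 4.3.** *In the exact model above, Algorithm 1 uses $O(k\epsilon^{-2}\log(1/\delta))$ solves and $O(nk^2\epsilon^{-3}\log(1/\delta))$ further operations. With probability at least $1-\delta$, its output satisfies*
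$$T(S)\le(2+\epsilon)K_k\le(2+\epsilon)T_k^* .$$

*Proof.* Consider one round. The range of $\hat Q$ is orthogonal to $\sqrt\pi$ and almost surely has dimension at least $k-1$. Hence $\Phi$ has orthonormal columns. Their span contains the range of $[\hat Q]_{k-1}$, so
$$\mathrm{Tr}\big((I-\Phi\Phi^\top)Q\big)=\mathrm{Tr}\big((I-\Phi\Phi^\top)(Q-[\hat Q]_{k-1})\big)\le\big\|Q-[\hat Q]_{k-1}\big\|_* .$$
If $k=1$ or $\Omega=I$, the right side equals $K_k$. Otherwise, Lemma 4.2 with $r=k-1$ bounds its expectation by $(1+\epsilon/4)K_k$. Theorem 3.5 now gives $\mathbb E\,T(S^{(j)})\le(2+\epsilon/2)K_k$.

By Lemma 3.6, $T(S^{(j)})-K_k$ is nonnegative. Markov's inequality yields
$$\Pr\big(T(S^{(j)})>(2+\epsilon)K_k\big)\le\frac{1+\epsilon/2}{1+\epsilon}\le1-\frac\epsilon4 .$$
All $R$ rounds fail with probability at most $\delta$. By Theorem 3.12, the set with the largest $c$ has the smallest $T$.

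Forming $Y$ takes at most $2\ell$ solves. The eigenvectors come from a singular value decomposition of $Y\big((\Omega^\top Y)^\dagger\big)^{1/2}$, at cost $O(n\ell^2)$. Computing $c(S)$ takes $2k$ solves for $F_{V,S}$ and $F_{S,V}$, followed by $O(nk^2)$ operations. Multiplying by $R$ proves the stated costs. ∎

Once $S$ is chosen, adding $c(S)$ to the step count of Wilson's algorithm gives an unbiased estimate of $K$. On the success event of Theorem 4.3, a sample takes at most $(2+\epsilon)K_k$ expected steps. With a single root it takes at least $K$. This comparison concerns the cost per sample and excludes the solves used to choose $S$.

### 4.3 Limits of Approximation

Some constant loss is unavoidable. The following is a quantitative version of the vertex cover reduction in [6], proved in Appendix A.4.

**Proposition 4.4.** *There is $\eta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always finds $k$ roots with $T(S)\le(1+\eta)T_k^*$. This holds even for connected undirected graphs of maximum degree three.*

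## 5 Exact Examples

We report no numerical experiments. Instead, we evaluate the bounds on graphs where both sides can be calculated.

**Table 2: Optimal cost and spectral bound.** The last two rows give asymptotic ratios.

| Graph | $T_k^*$ | $K_k$ | Ratio |
|---|---|---|---|
| Directed cycle | $n-k$ | $(n-k)/2$ | $2$ |
| Complete graph | $\frac{n-1}{n}(n-k)\big(1+\frac1k\big)$ | $\frac{n-1}{n}(n-k)$ | $1+\frac1k$ |
| Undirected cycle, $k$ divides $n$, $1\ll k\ll n$ | $\frac{n^2-k^2}{3k}$ | $\sim\frac{2n^2}{\pi^2k}$ | $\frac{\pi^2}6$ |
| Weakly linked pairs, $n=2k$ | $\to k$ | $\to k/2$ | $2$ |

In this table, $\pi$ denotes the circle constant.

**Complete graph.** Here $I-P_{-S}$ has the eigenvalue $k/(n-1)$ once and the eigenvalue $n/(n-1)$ with multiplicity $n-k-1$. For $k=1$ and $p>1$, every root gives $\sum_i\theta_i^p\ge(n-1)^p$, whereas $\sum_{i>1}\nu_i^p\le n$. Thus Theorem 3.11 does not extend to powers above one with any fixed constant.

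**Undirected cycle.** An arc of length $a$ between consecutive roots contributes $(a^2-1)/3$, so equal spacing is optimal. The value of $K_k$ follows from the eigenvalues $\cos(2\pi j/n)$.

**Weakly linked pairs.** Take a path on $2k$ nodes with edge weights $1,w,1,\dots,w,1$, and let $w\to0$. The eigenvalues of $P$ tend to $1$ and $-1$, each with multiplicity $k$. Hence $K_k\to k/2$. Since always $T(S)\ge n-k=k$, the factor $2$ is also optimal for weighted undirected graphs, for every $k$.

This example also shows that the sampling distribution matters. Volume sampling chooses $S$ with probability proportional to $\det M_{-S}$. Its expected cost is $(k+1)e_{n-k-1}/e_{n-k}$, where $e_j$ is the $j$th elementary symmetric polynomial in the eigenvalues of $M$. This tends to $(k+1)k/2$, so volume sampling loses the full factor $k+1$.

## 6 Related Work

**Determinantal column selection.** The closest method is that of Belhadji, Bardenet and Chainais [15], who select columns from the projection process of a leading singular subspace. Cortinovis and Kressner [16] analyze the corresponding pivoting scheme. Their bounds for general matrices grow with $k$. Dereziński, Khanna and Mahoney [17] obtain better factors under assumptions on spectral decay. Our sampling distribution comes from this literature. The new step is to apply diagonal dominance on every set of $k+1$ nodes, which gives the factor $2$ for every spectrum and without symmetry.

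**Random spanning forests.** Avena and Gaudillière [18] study the roots of a random forest, which form a determinantal process. They show that the mean hitting time of these roots, averaged over the forest, is independent of the start. The resolvent trace in Appendix A.2 is the expected number of roots in their model. Conditioning their roots to have size $k$ gives the volume sampling distribution of Section 5.

**Other absorbing objectives.** Mavroforakis, Mathioudakis and Gionis [19] minimize the mean hitting time of a node set and prove guarantees for the gain of the greedy method. That objective differs from $T(S)$. Corollary 3.8(c) gives an upper bound on it, but no approximation ratio.

**Computing and bounding Kemeny's constant.** Xia and Zhang [1] estimate $K$ by truncated walks and by single-root trees. Abiad et al. [20] study it through matrix compression and eigenvalue interlacing. Directed Laplacian systems can be solved approximately in nearly linear time, with polylogarithmic dependence on the conditioning [10, 21]. Such solvers are natural candidates for Algorithm 1, although we have analyzed only exact solves.

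## 7 Conclusion

In every strongly connected digraph, the best $k$ roots reduce the cost of Wilson's algorithm to within a factor $2$ of the deflated Kemeny constant $K_k$, and this factor cannot be lowered. The proof combines a determinantal identity with an inequality for the walk observed on $k+1$ nodes. It also covers undirected Laplacians and Nyström approximation of inverses of symmetric positive definite diagonally dominant matrices.

Three questions remain open. Can the factor $2$ be achieved deterministically in polynomial time? Can it be approached in nearly linear time for all $k$? What is the best polynomial-time ratio relative to $T_k^*$, as opposed to $K_k$?

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 3.2

(a) If $My=0$, then $y^\top M^\top y=0$. The matrix $M^\top$ is dominant, so Lemma 3.1 gives $M^\top y=0$. The two kernels have equal dimension and therefore coincide. Both $M^\dagger$ and its transpose vanish on this kernel. If $x\ne0$ is orthogonal to it, then $y=M^\dagger x$ satisfies $My=x$. Lemma 3.1 gives $x^\top Qx=y^\top My>0$.

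(b) Restricting $u$ shows that $M_{-S}$ is dominant. Suppose $M_{-S}x=0$, and extend $x$ by zeros to a vector $y$. Then $y^\top My=0$, so $My=0$ by Lemma 3.1. Since $y$ has a zero entry, admissibility forces $y=0$. Positive definiteness follows from (a), applied to $M_{-S}$.

(c) Eliminate the nodes outside $C$ one at a time. Suppose the current matrix $N$ satisfies (2), and let $p$ be the next node. The pivot $N_{pp}$ is nonnegative by (2). It is nonzero because it is a ratio of proper principal minors of $M$, which are nonzero by (b).

The new entries are $N'_{ij}=N_{ij}-N_{ip}N_{pj}/N_{pp}$. For $i\ne p$,
$$\begin{aligned}
\sum_{j\ne i,p}|N'_{ij}|u_j
&\le\big(N_{ii}u_i-|N_{ip}|u_p\big)+\frac{|N_{ip}|}{N_{pp}}\big(N_{pp}u_p-|N_{pi}|u_i\big)\\
&=\Big(N_{ii}-\frac{|N_{ip}N_{pi}|}{N_{pp}}\Big)u_i\le N'_{ii}u_i .
\end{aligned}$$
The same calculation applies to columns, so (2) is preserved.

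At the end, $N_{cc}=\det M_{-(C\setminus\{c\})}/\det M_{-C}$, where an empty determinant is $1$. This is nonzero by (b), hence positive. By Cramer's rule it equals $1/g(c,C\setminus\{c\})$. ∎

### A.2 Proof of Theorem 3.9

**Upper bound.** Restrict $M^\dagger$ to the orthogonal complement of $\sqrt\pi$, and put it in complex Schur form. Its diagonal entries are then $1/(1-\lambda_i)$ for $i\ge2$. In the same orthonormal basis, $Q$ has diagonal entries $\xi_2,\dots,\xi_n$ in some order.

By Ky Fan's principle, any $n-k$ diagonal entries of a Hermitian matrix sum to at least its $n-k$ smallest eigenvalues. Thus $K_k\le\Lambda_k$, and Theorem 3.7 gives $T_k^*\le2\Lambda_k$. If $M$ is normal, the Schur form is diagonal and $K_k=\Lambda_k$.

**Lower bound.** We may assume $2k<n$. Fix $q>0$. For a substochastic matrix $W$, let
$$X=\big((1+q)I-W\big)^{-1}=\sum_{t\ge0}\frac{W^t}{(1+q)^{t+1}} .$$
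This matrix is nonnegative, with row sums at most $1/q$. Decomposing walks at their first visit to $s$ shows that $X_{vs}\le X_{ss}$. By block inversion,
$$\mathrm{Tr}\,X-\mathrm{Tr}\big((1+q)I-W_{-s}\big)^{-1}=\sum_v\frac{X_{vs}X_{sv}}{X_{ss}}\le\frac1q .$$
Apply this once for each node of a set $S$ of size $k$, and then compare Neumann series. We obtain
$$q\,\mathrm{Tr}\big((1+q)I-P\big)^{-1}\le k+q\,\mathrm{Tr}\big((1+q)I-P_{-S}\big)^{-1}\le k+qT(S). \tag{3}$$

The left side of (3) is the sum of $\mathrm{Re}\frac q{q+1-\lambda}$ over the eigenvalues of $P$. The eigenvalue $1$ contributes $1$. For any other eigenvalue, put $\zeta=1/(1-\lambda)$ and $\xi=\mathrm{Re}\,\zeta$, which is at least $1/2$. Since $\mathrm{Re}(1/a)\le1/\mathrm{Re}\,a$ when $\mathrm{Re}\,a>0$,
$$\mathrm{Re}\frac q{q+1-\lambda}=1-\mathrm{Re}\frac1{1+q\zeta}\ge\frac{q\xi}{1+q\xi}.$$

Choose $q=1/\xi_{2k+1}$. Each of the first $2k$ terms is then at least $1/2$, and each term with $i>2k$ is at least $q\xi_i/2$. Hence the left side of (3) is at least $k+q\Lambda_{2k}/2$. It follows that $T(S)\ge\Lambda_{2k}/2$. ∎

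### A.3 Proof of Theorem 3.11

Lemma 3.10 couples each pair of consecutive laws $\mathcal D(\Phi_k)$ and $\mathcal D(\Phi_{k+1})$ by inclusion. Using these couplings successively gives $S_1\subset\dots\subset S_{n-1}$, and hence an ordering of $V$.

The first inequality of the theorem follows from Lemma 3.6 and the monotonicity of $\varphi$. The second is immediate. For the third, fix $k$ and put $d=n-k$ and $a_i=2\nu_{k+i}$.

We claim that, for $0\le j<d$,
$$\sum_{i>j}\theta_i(S_k)\le T(S_{k+j}).$$
For $j=0$ this is an equality. For $j\ge1$ it is Lemma 3.6, applied to the nonsingular admissible matrix $M_{-S_k}$ with root set $S_{k+j}\setminus S_k$. Taking expectations and using Theorem 3.7 gives
$$\sum_{i>j}\big(\mathbb E\,\theta_i(S_k)-a_i\big)\le0\qquad(0\le j<d). \tag{4}$$

Let $b_i$ be the right derivative of $\varphi$ at $a_i$, and set $b_0=0$. The $a_i$ are nonincreasing, so $0=b_0\le b_1\le\dots\le b_d$. Concavity and summation by parts give
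$$\begin{aligned}
\mathbb E\sum_i\varphi\big(\theta_i(S_k)\big)-\sum_i\varphi(a_i)
&\le\sum_ib_i\big(\mathbb E\,\theta_i(S_k)-a_i\big)\\
&=\sum_{j=0}^{d-1}(b_{j+1}-b_j)\sum_{i>j}\big(\mathbb E\,\theta_i(S_k)-a_i\big).
\end{aligned}$$
The last expression is nonpositive by (4). ∎

### A.4 Proof of Proposition 4.4

Minimum vertex cover is APX-hard on graphs of maximum degree three [22]. Components can be treated separately, so consider a connected graph with $n\ge2$. Let $k$ be the size of a minimum cover. Counting edges gives $n-1\le3k$, and hence $n-k\le3k$.

For $|S|=k$, let $e(S)$ be the number of edges with neither endpoint in $S$. The Neumann series gives
$$T(S)\ge n-k+\mathrm{Tr}(P_{-S}^2)\ge n-k+\tfrac29e(S).$$
A vertex cover has $P_{-S}=0$, so $T_k^*=n-k$. Consequently, $T(S)\le(1+\eta)T_k^*$ implies $e(S)\le\frac92\eta(n-k)\le14\eta k$.

Adding one endpoint of each uncovered edge produces a cover of size at most $(1+14\eta)k$. We can try every value of $k$ and keep the smallest resulting cover. For sufficiently small $\eta$, this contradicts APX-hardness unless $\mathrm P=\mathrm{NP}$. ∎
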